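# How Much Must Prior Studies Report? A Sharp Threshold for Empirical Bayes Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes design learns the joint distribution of subgroup effects from earlier studies. If each study reports at most $k$ subgroups, that distribution is not identified. We determine the welfare loss that results. For a new experiment of effective sample size $N$, the worst-case minimax regret is, up to a polynomial factor, the square root of the probability that a Poisson variable with mean $N/2$ is at least $k$. It is exponentially small above the threshold $k=N/2$ and bounded away from zero below it. The upper bound holds for any number of subgroups, covers adaptive experiments, and is attained by any prior that matches $k$ moments. The same law governs finite collections of studies that each spread a fixed sample over $d$ subgroups: deciding whom to sample can require $d^{N/2+o(N)}$ such studies, and that many suffice.

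## 1 Introduction

A researcher planning a stratified experiment can rarely find earlier studies that report every subgroup of interest. You (2026) proposes estimating the cross-study distribution $G$ of subgroup effects and then choosing the design that is optimal under the estimate. In that paper's applications, only 7 of 64 oncology trials report both subgroups, and only 6 of 79 Project STAR schools contribute all four. Its nonparametric guarantees require a consistent estimate of $G$. When every published table is partial, no such estimate exists. How many subgroups must be reported together before the literature can guide a new experiment?

This paper shows that the answer is set by the size of the new experiment and does not grow with the number of subgroups. Scale the effects to lie in $[-1,1]$, and let $N$ be the total precision that the new experiment can divide among strata. Let $\rho_k(N)$ be the worst-case minimax regret of a researcher who knows all $k$-dimensional marginals of $G$. Our main result is that, up to a factor polynomial in $k+N$,

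$$
\rho_k(N)\ \approx\ \sqrt{\Pr\{\mathrm{Poisson}(N/2)\ge k\}}. \tag{1}
$$

There is a sharp threshold at $k=N/2$. Above it, regret is exponentially small even though the prior is unidentified. Below it, an unlimited number of noiseless studies can leave a constant regret.

The upper bound comes from reducing every experiment to one approximation problem on the real line. After adding independent noise, the likelihood ratio of any design with budget $N$ becomes $e^{\sqrt N Z-N/2}$ for a standard normal $Z$. A polynomial approximation of this function yields a polynomial approximation of the value of the design. The lower bound shows that the reduction loses almost nothing: the dual solution of the univariate problem can be turned into two priors that produce identical tables and call for different designs.

The same law applies when tables are complete but noisy. If $n$ studies each spread a fixed sample over $d$ strata, they act like a literature that reports about $\log n/\log d$ subgroups at a time. The number of studies required is therefore $d^{N/2+o(N)}$.

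These results connect four literatures. The first is empirical Bayes design, which builds on Lindley (1972). The closest paper is You (2026), from which we take the framework, the class of objectives and the plug-in regret argument. Its December 2026 revision obtains $n^{-1/2+\epsilon}$ regret for bounded nonparametric priors in fixed dimension, and gives identification conditions for Gaussian priors under partial reporting. Rates for nonparametric empirical Bayes estimation, such as those of Soloff, Guntuboyina and Sen (2025) and Chen and Wu (2026), also concern identified priors.

The second studies decisions under incomplete identification. Manski (2007) uses minimax regret for treatment choice when the data do not determine the relevant distribution. Gaillac and Gautier (2022) recover a joint distribution from a continuum of linear projections. Coordinate tables do not permit such recovery, and we measure the resulting loss for design.

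The third is moment matching for Gaussian mixtures (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2020; Doss et al., 2023). For a one-shot design, the standard Hermite expansion bounds the distance between predictive distributions by $(\sum_{j>k}N^j/j!)^{1/2}$, which is uninformative until $k\approx eN$. Our bound has the optimal threshold and exponent, and it allows adaptive sampling.

The fourth is query complexity. The duality between equal marginals and polynomial approximation is due to Bogdanov et al. (2016). Our budget resembles the noisy-query cost of Ben-David and Blais (2020), and our hard instance adapts their idea of an approximate address that points into a large table. Girish, Tal and Wu (2021) bound the Fourier coefficients of noisy decision trees, a discrete counterpart of our stability estimate. We also use the coset codes of Ozarow and Wyner (1984). To our knowledge, the univariate reduction, its tightness and the law (1) are new.

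Section 2 gives the setup and Section 3 constructs the prior. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 General Setup

**Prior studies and reporting.** There are $d$ strata with population shares $\pi_g$. The effect vectors of the prior studies and of the new study are independent draws from an unknown distribution $G$ on $\Theta=[-1,1]^d$. Study $i$ reports $\hat\psi_i\sim\mathcal N(R_i\theta_i,\Sigma_i)$, where $(R_i,\Sigma_i)$ is known and independent of $\theta_i$.

The evidence is *$k$-limited* if its distribution depends on $G$ only through the marginals of sets of at most $k$ strata. Any number of studies that each report at most $k$ coordinates is $k$-limited.

**Designs.** The new experiment has budget $N>0$. At each time $t\in[0,N]$ it samples a stratum $g_t$ and observes

$$
dY_t=\theta_{g_t}\,dt+dB_t,
$$

where $B$ is a Brownian motion. The index $g_t=0$, with $\theta_0=0$, means that no stratum is sampled. A design $\eta$ is a predictable, possibly randomized, rule for choosing $g_t$.

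A *one-shot* design fixes times $N_g$ with $\sum_gN_g\le N$. It is equivalent to observing independent estimates $\mathcal N(\theta_g,1/N_g)$, so this case includes the stratified designs of You (2026). A *two-wave* design chooses a second allocation after seeing the results of the first. For scale, $\sqrt N$ is the expected pooled $t$-statistic when every effect takes its largest value.

**Objectives.** After the experiment, a rule $\delta$ maps the data to an action $a$.

**Assumption 1 (Quasi-linear welfare).** $W(a,\theta)=w_0(\theta)+u(a)+v(a)'\theta$, where $|u(a)|+\|v(a)\|_1\le1$.

Three leading examples are:

- *Estimation:* $W=-\frac13\sum_g\pi_g(a_g-\theta_g)^2$ with $a\in[-1,1]^d$.
- *Adoption:* $W=\sum_g\pi_ga_g\theta_g$ with $a\in\{0,1\}^d$.
- *Selection:* $W=\theta_a$, where $a$ ranges over a given set of candidate strata.

**Regret.** The term $w_0$ cancels from every comparison, so define

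$$
V_G(\eta,\delta)=\mathbb E_G\big[u(\delta(Y))+v(\delta(Y))'\theta\big],\qquad U_G(\eta)=\sup_\delta V_G(\eta,\delta).
$$

A *problem* consists of $d$, a welfare function, and a menu $\mathcal H$ of designs with budget $N$. A procedure uses the evidence to choose $(\hat\eta,\hat\delta)$, possibly at random. Its *design regret* is $\sup_{\eta\in\mathcal H}U_G(\eta)-\mathbb E\,U_G(\hat\eta)$. Its *full regret* is $\sup_{\eta\in\mathcal H}U_G(\eta)-\mathbb E\,V_G(\hat\eta,\hat\delta)$, which is at least as large. We prove upper bounds for full regret and lower bounds for design regret.

Let $\rho_k(N)$ be the supremum, over all problems, of the minimax regret of a researcher who is told the marginals of all sets of at most $k$ strata. Our statements about $\rho_k(N)$ hold for either notion of regret. Throughout, $k\ge1$.

## 3 Estimating the Prior from Incomplete Reports

Given estimates $\hat m_\alpha$ of the moments $m_\alpha(G)=\int\theta^\alpha dG$, a *moment-matching prior* is any

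$$
\hat G\in\operatorname*{argmin}_{H\text{ on }\Theta}\ \max_{|\alpha|\le k}|m_\alpha(H)-\hat m_\alpha|. \tag{2}
$$

This is a version of the denoised method of moments of Wu and Yang (2020). The minimizer is usually far from unique, and our guarantees hold for every choice. The *plug-in procedure* maximizes $V_{\hat G}$ over designs and rules. If no maximizer exists, a near-maximizer adds its optimization error to the bounds.

The moments can be estimated in several reporting regimes. If $X\sim\mathcal N(\psi,\Sigma)$ and $\xi\sim\mathcal N(0,\Sigma)$ is independent of $X$, then

$$
\mathbb E_\xi\big[(X+\sqrt{-1}\,\xi)^\alpha\big] \tag{3}
$$

is unbiased for $\psi^\alpha$.

**Partial subgroup tables.** A monomial of degree at most $k$ involves at most $k$ strata. Averages of (3) are therefore consistent if each set of $k$ strata is reported by a growing number of studies with bounded variances.

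**ATE-only reporting.** Repeated studies with population shares $\pi$ identify $\mathbb E(\pi'\theta)^j$ for each $j$. These determine all moments through order $k$ whenever no nonzero homogeneous polynomial of degree $k$ vanishes on the observed share vectors.

**Complete but noisy tables.** Here the order that can be learned depends on the number of studies. Section 4.4 treats this case.

## 4 Theoretical Analysis

For $Z\sim\mathcal N(0,1)$, define

$$
A_k(N)=\min_{\deg P<k}\mathbb E\big|e^{\sqrt NZ-N/2}-P(Z)\big|,\qquad T_k(N)=\Pr\{\mathrm{Poisson}(N/2)\ge k\},
$$

where the minimum is over univariate polynomials.

### 4.1 A Dimension-Free Regret Bound

**Theorem 1 (Moments determine value).** *Suppose Assumption 1 holds.*

*(i) For every design $\eta$ and rule $\delta$, the function $\theta\mapsto\mathbb E_\theta[u(\delta(Y))+v(\delta(Y))'\theta]$ is within $A_k(N)$, uniformly on $\Theta$, of a polynomial of degree at most $k$.*

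*(ii) If $|m_\alpha(G)-m_\alpha(H)|\le\varepsilon$ for all $|\alpha|\le k$, then*

$$
\sup_{\eta,\delta}|V_G(\eta,\delta)-V_H(\eta,\delta)|\le2A_k(N)+C_{k,N}\,\varepsilon\,(\log 2d)^{k/2}. \tag{4}
$$

*The plug-in procedure based on $H$ has full regret at most twice the right side.*

With exact moments, regret is at most $4A_k(N)$ for every $d$. The new experiment may sample far more than $k$ strata, and its optimal analysis may combine them nonlinearly. Its limited budget still keeps the unidentified features of $G$ from having much value.

The next result evaluates the bound.

**Proposition 1 (Poisson formula).** *For all $k\ge1$ and $N>0$,*

$$
\frac{\sqrt{T_k(N)}}{2\sqrt{k+N+1}}\ \le\ A_k(N)\ \le\ \big(\pi(2k+N+1)\big)^{1/4}\sqrt{T_k(N)}.
$$

*Moreover, $A_k(N)\ge2^{-1/2}-2\sqrt{k(1-T_k(N))}$.*

### 4.2 Matching Lower Bounds

A researcher who knows entire marginal distributions has much more than $k$ moments. The following theorem shows that, in the worst case, this extra knowledge is of little use. Our lower bounds take $\pi_g=1/d$, and $c$ denotes a positive absolute constant.

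**Theorem 2 (Irreducible design regret).** *Fix $k$ and $N$, and let $d$ be sufficiently large.*

*(i) There is a selection problem with a menu of two one-shot designs in which every procedure based on $k$-limited evidence has worst-case design regret at least $A_k(N)/(3k)$.*

*(ii) Let $1\le s<N$ and $\kappa=\min\{1,s/k\}\,A_k(N-s)$. There is a menu of two two-wave designs for which every such procedure has worst-case design regret at least $c\kappa$ under adoption and at least $c\kappa^2$ under estimation.*

In part (i), the payoffs of the candidates depend on high-order interactions among a group of proxy strata. No table of $k$ strata reveals these interactions. An experiment that spreads its budget thinly over all the proxies does reveal which candidate is promising. The researcher cannot tell from the literature which of two groups of proxies is the useful one.

**Corollary 1 (Sharp threshold and exact exponent).** *For all $k$ and $N$,*

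$$
\frac{A_k(N)}{3k}\le\rho_k(N)\le4A_k(N),
$$

*so (1) holds. Suppose $N\to\infty$ and $k/N\to x<\infty$. If $x<1/2$, then $\liminf\rho_k(N)>0$. If $x>1/2$, then*

$$
-\frac1N\log\rho_k(N)\ \to\ \frac12\Big(x\log(2x)-x+\frac12\Big)>0.
$$

The threshold has an information-theoretic reading. The mutual information between $\theta$ and the data is at most $N/2$ nats, and this value is approached with many strata. Prior studies must thus report one subgroup for each nat that the new experiment can deliver.

**Remark 1 (The constant in Theorem 1).** The polynomial in Theorem 1 uses only monomials of degree less than $k$ in the sampled strata, multiplied by at most one payoff coordinate. Among priors that agree on these moments, the bound $2A_k(N)$ in (4) is exactly the best possible. This follows from Lemmas 1 and 2 in the Appendix with $r=1$.

### 4.3 Unrestricted Allocations

The menus in Theorem 2 do not allow the payoff-relevant strata to be sampled directly. The need for $k$ proportional to $N$ does not depend on this restriction.

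**Theorem 3 (Unrestricted allocations).** *Let $N$ exceed an absolute constant, let $k\le N/1000$, and let $d$ be sufficiently large. Let $\mathcal H$ be any menu that contains all one-shot designs with budget $N$. Under either estimation or adoption, every procedure based on $k$-limited evidence has worst-case design regret at least $c$.*

For these two objectives, Theorems 1 and 3 show that tables of order $N$ subgroups are necessary and sufficient. This is so whether or not adaptive designs are allowed.

### 4.4 The Number of Prior Studies

Now suppose that each of $n$ studies reports every stratum, dividing a fixed budget $N_0$ equally among them:

$$
\hat\theta_i\sim\mathcal N\big(\theta_i,(d/N_0)I_d\big). \tag{5}
$$

The prior is then identified, but its high-order moments are hard to learn.

**Theorem 4 (Complete but noisy tables).** *Fix $k,N,N_0$, and let $d\to\infty$ in (5).*

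*(i) If $n/\{d^k(\log d)^{k+1}\}\to\infty$, the plug-in procedure (2), with median-of-means moment estimates, has full regret at most $4A_k(N)+o(1)$, uniformly over problems and priors.*

*(ii) If $n/d^{k+1}\to0$, the lower bounds of Theorems 2 and 3 hold for every procedure, up to an additive $o(1)$.*

When $n=d^\gamma$ with $k<\gamma<k+1$, the limiting worst-case regret therefore obeys (1). Each further factor of $d$ in the number of studies is worth one more reported subgroup. Letting $d\to\infty$ and then $N\to\infty$, regret vanishes with $d^{xN}$ studies if $x>1/2$, and it does not if $x<1/2$.

## 5 Conclusion

Empirical Bayes design does not require an identified prior. It requires the moments of the prior up to an order of about half the effective sample size of the new experiment, and the remaining regret is the square root of a Poisson tail. This holds whether the limit on the evidence comes from partial reporting or from sampling noise.

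Three questions remain open. For one-shot designs under estimation or adoption, we locate the threshold only between $N/1000$ and $N/2$; the constant $1/2$ is shown to be sharp for these objectives once a second wave is allowed. For one-shot selection, the exponent is exact, but our lower bound below the threshold is only of order $1/k$. Finally, the lower bounds use very many strata, and better guarantees may hold when $d$ is comparable to $k$.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Fix a design, and let $\mathbb E_0$ denote expectation when $\theta=0$, so that $Y$ is a Brownian motion. For $\theta\in\Theta$ put

$$
M_t=\int_0^t\theta_{g_s}\,dY_s,\qquad Q_t=\int_0^t\theta_{g_s}^2\,ds\le N.
$$

For given data, $M_t$ is linear in $\theta$ and $Q_t$ is quadratic in $\theta$. Their coefficients have moments of all orders. By Girsanov's theorem, the likelihood ratio of $\theta$ to $0$ is $\ell_\theta=\exp(M_N-Q_N/2)$.

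*Part (i).* Let $Z$ be an independent standard normal variable, and set

$$
S=M_N+\sqrt{N-Q_N}\,Z.
$$

For every real $y$,

$$
\mathbb E_Z\,e^{yS-y^2N/2}=e^{yM_N-y^2Q_N/2}. \tag{6}
$$

The right side has mean one under $\mathbb E_0$ because $Q_N$ is bounded. Hence $S\sim\mathcal N(0,N)$, whatever the design and the value of $\theta$.

Let $P$ attain $A_k(N)$, and define $K_\theta=\mathbb E_ZP(S/\sqrt N)$. Odd powers of $Z$ have mean zero, so $K_\theta$ is a linear combination of terms $M_N^i(N-Q_N)^j$ with $i+2j<k$. It is therefore a polynomial in $\theta$ of degree less than $k$. By (6) with $y=1$ and Jensen's inequality,

$$
\mathbb E_0|\ell_\theta-K_\theta|\le\mathbb E\big|e^{S-N/2}-P(S/\sqrt N)\big|=A_k(N).
$$

Since $|u+v'\theta|\le1$, the polynomial

$$
F(\theta)=\mathbb E_0\big[\{u(\delta(Y))+v(\delta(Y))'\theta\}K_\theta\big]
$$

has degree at most $k$ and the required accuracy.

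*Part (ii).* Put $\Delta=G-H$. Part (i) gives $|V_G-V_H|\le2A_k(N)+|\int F\,d\Delta|$, so we bound the last term.

Define $h_j(\theta,t)$ by $e^{yM_t-y^2Q_t/2}=\sum_jy^jh_j(\theta,t)$. Then $h_0=1$, and Itô's formula gives $dh_j=h_{j-1}\theta_{g_t}dY_t$. By (6), $K_\theta=\sum_{j<k}c_jh_j(\theta,N)$ with coefficients depending only on $(k,N)$.

For $j+|\alpha|\le k$, let $D_{j,\alpha}(t)=\int\theta^\alpha h_j(\theta,t)\,d\Delta(\theta)$. Then $|D_{0,\alpha}|\le\varepsilon$, and for $j\ge1$,

$$
D_{j,\alpha}(t)=\int_0^t\sum_{g=1}^d\mathbf 1\{g_s=g\}\,D_{j-1,\alpha+e_g}(s)\,dY_s,
$$

where $e_g$ is the $g$th unit vector.

Take $m=2+\log d$. The $L^m$ norm of a maximum of $d$ variables is at most $d^{1/m}\le e$ times the largest of their norms. We also use the Burkholder–Davis–Gundy inequality in the form

$$
\Big\|\int f_s\,dY_s\Big\|_m\le2\sqrt m\Big(\int\|f_s\|_m^2\,ds\Big)^{1/2},\qquad m\ge2
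$$

(Carlen and Krée, 1991). Induction on $j$ gives $\|D_{j,\alpha}(t)\|_m\le(2e\sqrt{mN})^j\varepsilon$. By Assumption 1,

$$
\Big|\int F\,d\Delta\Big|\le\sum_{j<k}|c_j|\,\mathbb E_0\Big[|D_{j,0}(N)|+\max_g|D_{j,e_g}(N)|\Big]\le C_{k,N}\,\varepsilon\,(\log2d)^{k/2}.
$$

This proves (4). Finally, if $(\hat\eta,\hat\delta)$ maximizes $V_H$, then for every feasible $(\eta,\delta)$,

$$
V_G(\eta,\delta)-V_G(\hat\eta,\hat\delta)\le(V_G-V_H)(\eta,\delta)+(V_H-V_G)(\hat\eta,\hat\delta),
$$

which gives the regret bound. ∎

### A.2 Proof of Proposition 1

Let $\varphi$ be the standard normal density. Let $\psi_0,\psi_1,\dots$ be the Hermite functions, which are orthonormal in $L^2(dz)$, with $\psi_0=\pi^{-1/4}e^{-z^2/2}$. They satisfy $(z^2-\partial_z^2)\psi_l=(2l+1)\psi_l$, and $|\psi_l|\le\pi^{-1/4}$ (Indritz, 1961).

The functions $P\varphi$ with $\deg P<k$ form the span of $\psi_0,\dots,\psi_{k-1}$. Thus $A_k(N)$ is the $L^1(dz)$ distance from $\varphi(z-\sqrt N)$ to this span. Let $L\sim\mathrm{Poisson}(N/2)$, $p_l=\Pr\{L=l\}$ and $T=T_k(N)$. The Hermite generating function gives

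$$
\varphi(z-\sqrt N)=(4\pi)^{-1/4}\sum_{l\ge0}\sqrt{p_l}\,\psi_l(z). \tag{7}
$$

We also have

$$
\mathbb E[L;\,L\ge k]=\tfrac N2T+kp_k\le\big(k+\tfrac N2\big)T. \tag{8}
$$

*Upper bound.* Let $f$ be the part of (7) with $l\ge k$, and put $a=2k+N+1$. Then $\|f\|_2^2=(4\pi)^{-1/2}T$. By (8),

$$
\int z^2f^2\le\langle f,(z^2-\partial_z^2)f\rangle\le a\|f\|_2^2.
$$

The Cauchy–Schwarz inequality now gives

$$
A_k(N)^2\le\|f\|_1^2\le\int\frac{dz}{a+z^2}\int(a+z^2)f^2\le2\pi\sqrt a\,\|f\|_2^2=\sqrt{\pi a}\,T.
$$

*First lower bound.* Integrating the approximation error against $\psi_l$ gives $A_k(N)\ge\sqrt{p_l/2}$ for every $l\ge k$. By (8) and Markov's inequality, $\Pr\{k\le L\le2k+N\}\ge T/2$. Hence some $l\ge k$ has $p_l\ge T/\{2(k+N+1)\}$.

*Second lower bound.* Let $f^*=\sum_{l<k}a_l\psi_l$ be a best approximation. Since $A_k(N)\le1$, we have $\|f^*\|_1\le2$ and hence $|a_l|\le2\pi^{-1/4}$. Integrate the error against $e^{-(z-\sqrt N)^2/2}=\pi^{1/4}\sum_l\sqrt{p_l}\,\psi_l$, which is bounded by one. This gives

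$$
A_k(N)\ge2^{-1/2}-2\sum_{l<k}\sqrt{p_l}\ge2^{-1/2}-2\sqrt{k(1-T)}.\qquad∎
$$

### A.3 Three Lemmas for the Lower Bounds

For a vector of signs $x$, write $x^I=\prod_{g\in I}x_g$. Two distributions of sign vectors have the same $k$-dimensional marginals exactly when they agree on all such monomials with $|I|\le k$.

**Lemma 1 (An experiment that attains the approximation error).** *Fix $k$, $N$ and $\epsilon>0$. There are an integer $b$ and a finite set $\mathcal F$ of functions $\{\pm1\}^b\to[-1,1]$ with the following properties. If $x$ is uniform on $\{\pm1\}^b$ and $Y\mid x\sim\mathcal N(\sqrt{N/b}\,x,I_b)$, then*

$$
\mathbb E[f(x)x^I]=0\quad(f\in\mathcal F,\ |I|<k),\qquad\mathbb E\max_{f\in\mathcal F}\mathbb E[f(x)\mid Y]\ge A_k(N)-\epsilon.
$$

*Proof.* The functions with values in $[-1,1]$ that satisfy the first property form a polytope. Let $\mathcal F$ be its set of vertices.

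The posterior density of $x$ relative to the uniform law is $\ell(x)=\prod_g(1+t_gx_g)$, where $t_g=\tanh(\sqrt{N/b}\,Y_g)$. By linear programming duality,

$$
\max_{f\in\mathcal F}\mathbb E[f(x)\mid Y]=\min_{\deg R<k}\|\ell-R\|_1, \tag{9}
$$

where $R$ ranges over polynomials in $x$ and norms refer to the uniform law.

As $b\to\infty$, we have $\|t\|_2^2\to N$ and $\|t\|_\infty\to0$ in probability. By Fatou's lemma along subsequences, it suffices to show that (9) has limit inferior at least $A_k(N)$ for every deterministic sequence with these two properties.

Let $P$ attain $A_k(N)$, and let $\chi(z)=\operatorname{sign}\{e^{\sqrt Nz-N/2}-P(z)\}$. The expression in braces has only isolated zeros. The first-order condition for $P$ therefore says that $\chi(Z)$ is orthogonal to all polynomials of degree less than $k$. It follows that $\mathbb E[\chi(Z)e^{\sqrt NZ-N/2}]=A_k(N)$.

Put $w=t/\|t\|_2$ and $S=w'x$, with $x$ uniform. Then $S$ is sub-Gaussian with variance proxy one and converges in law to $Z$. Also $\log\ell=\|t\|_2S-N/2+o(1)$ uniformly in $x$. Hence

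$$
\mathbb E[\chi(S)\ell(x)]\to A_k(N). \tag{10}
$$

Let $\Pi$ be the orthogonal projection onto polynomials in $x$ of degree less than $k$. We claim that $\|\Pi\chi(S)\|_2\to0$. As formal power series in $y$,

$$
\prod_g(1+yw_gx_g)=\exp\Big(yS-\frac{y^2}2+\sum_{i\ge3}\frac{(-1)^{i-1}y^i}{i}\sum_g(w_gx_g)^i\Big).
$$

The inner sums are at most $\|w\|_\infty^{i-2}$ in absolute value. Comparing coefficients of $y^j$ shows that the Hermite polynomial $\mathrm{He}_j(S)$ is within $o(1)$ in $L^2$ of a homogeneous multilinear polynomial of degree $j$. Thus $\|\Pi\,\mathrm{He}_j(S)\|_2\to0$ for each $j\ge k$.

The Hermite expansion of $\chi$ contains only degrees $j\ge k$. For any partial sum $\chi_J$ of this expansion, we obtain

$$
\limsup\|\Pi\chi(S)\|_2\le\lim\|\chi(S)-\chi_J(S)\|_2=\|\chi(Z)-\chi_J(Z)\|_2.
$$

Letting $J\to\infty$ proves the claim.

A minimizer $R$ in (9) has $\|R\|_1\le2$. Polynomials of degree at most $k$ on the cube satisfy $\|R\|_2\le e^k\|R\|_1$ (O'Donnell, 2014, Theorem 9.22). Therefore

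$$
\|\ell-R\|_1\ge\mathbb E[\chi(S)\ell(x)]-2e^k\|\Pi\chi(S)\|_2,
$$

and the right side tends to $A_k(N)$ by (10). ∎

**Lemma 2 (Indistinguishable payoffs).** *Let $\mathcal F$ be as in Lemma 1 and let $r\ge1$ be an integer. There are $\beta\ge1/r$ and laws $\Gamma_\iota$, $\iota\in\{-1,0,1\}$, of a sign vector $(x,(z_f)_{f\in\mathcal F})$ such that:*

*(a) under $\Gamma_\iota$, $x$ is uniform and $\mathbb E[z_f\mid x]=\iota\beta f(x)$;*

*(b) $\mathbb E[x^Iz^J]$ does not depend on $\iota$ if $J$ is empty, or if $|J|\le r$ and $|I|<k$.*

*Proof.* Bernstein's inequality states that $|P'(0)|\le r\sup_{[-1,1]}|P|$ when $\deg P\le r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$ with $\|\sigma\|\le r$ and

$$
\int\lambda^j\,d\sigma(\lambda)=\mathbf 1\{j=1\},\qquad0\le j\le r.
$$

Replacing $\sigma$ by its odd part preserves these properties. Put $\beta=1/\|\sigma\|$ and $\nu_\iota=\beta(|\sigma|+\iota\sigma)$. Each $\nu_\iota$ is a probability measure with mean $\iota\beta$. Its other moments through order $r$ do not depend on $\iota$.

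Draw $\lambda\sim\nu_\iota$ and a uniform $x$ independently. Given these, draw independent signs $z_f$ with means $\lambda f(x)$. This gives (a), and

$$
\mathbb E[x^Iz^J]=\mathbb E[\lambda^{|J|}]\ \mathbb E\Big[x^I\prod_{f\in J}f(x)\Big].
$$

In the cases listed in (b), the first factor is free of $\iota$ unless $|J|=1$. When $|J|=1$, the second factor is zero by Lemma 1. ∎

**Lemma 3 (Coset coding).** *There is an absolute constant $s_0\ge4000$ such that the following holds for $s\ge s_0$. Put $L=\lfloor s/80\rfloor$ and $b=4L$. Every $\omega\in\{\pm1\}^L$ has a random encoding in $\{\pm1\}^b$ such that, given $\omega$:*

*(a) any $\lfloor s/1000\rfloor$ coordinates of the encoding are independent and uniform;*

*(b) a budget $s$ divided equally among the coordinates recovers $\omega$ with error probability at most $e^{-s/1000}\le1/40$.*

*Proof.* Identify signs with elements of $\mathbb F_2$. Encode $\omega$ as $C_0\xi+C_1\omega$, where $\xi$ is uniform on $\mathbb F_2^L$ and $C_0,C_1$ are $b\times L$ matrices.

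Let $H_2$ be the binary entropy, so that $H_2(1/40)<0.17$ and $H_2(1/20)<0.29$. Draw the matrices uniformly at random. The probability that some nonempty set of at most $b/40$ rows of $C_0$ sums to zero is at most $2^{bH_2(1/40)-b/4}$. The probability that some nonzero $(\xi,\omega)$ has an image of weight at most $b/20$ is at most $2^{bH_2(1/20)-b/2}$. For large $s$, we can fix matrices for which neither event occurs.

Any $\lfloor b/40\rfloor$ rows of $C_0$ are then linearly independent, which gives (a). Distinct codewords differ in at least $b/20$ coordinates. Nearest-codeword decoding therefore fails with probability at most $2^{b/2}e^{-s/40}\le e^{-(1-\log2)s/40}$, which gives (b). ∎

### A.4 Proof of Theorem 2

In each part we construct priors $G_1,G_2$ with the same $k$-dimensional marginals, and designs $\eta_1,\eta_2$ such that $\eta_j$ is better under $G_j$. The chosen design has the same distribution under both priors. Under one of them it is wrong with probability at least $1/2$, so regret is at least half the value gap.

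*Part (i).* Apply Lemma 1 with $\epsilon=A_k(N)/3$ and Lemma 2 with $r=k$. Then $\Gamma_1$ and $\Gamma_0$ have the same $k$-dimensional marginals.

Form two independent blocks of strata, each holding a vector $(x,z)$, and set all other effects to zero. Under $G_j$, block $j$ has law $\Gamma_1$ and the other block has law $\Gamma_0$. The candidates are the $z$-strata of both blocks. Design $\eta_j$ divides the budget equally among the $x$-strata of block $j$.

Under $G_j$, Lemmas 1 and 2 give

$$
U_{G_j}(\eta_j)\ge\beta\,\mathbb E\max_f\mathbb E[f(x)\mid Y]\ge\frac{2A_k(N)}{3k}.
$$

With the other design, every candidate has posterior mean zero. In the sampled block this holds because $\iota=0$, and in block $j$ it holds because $\mathbb Ef(x)=0$. That design has value zero, which proves (i).

*Part (ii).* We store each $z_f$ in a form that a second wave can read. If $s\ge s_0$, encode $z_f$ by Lemma 3, fixing the other message bits, and put $k_0=\lfloor s/1000\rfloor$. If $s<s_0$, store $z_f$ itself and put $k_0=0$. In both cases $k_0+1\ge s/s_0$, and a budget $s$ recovers either value of $z_f$ with error probability at most $1/4$.

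Apply Lemma 1 with budget $N-s$ and $\epsilon=A_k(N-s)/3$. Apply Lemma 2 with $r=\max\{1,\lfloor k/(k_0+1)\rfloor\}$, so that $\beta\ge\min\{1,s/k\}/s_0$. Let $\tilde\Gamma_\iota$ be the joint law of $x$ and independent encodings of the $z_f$, when $(x,z)\sim\Gamma_\iota$.

Consider a monomial in at most $k$ of these coordinates. If it uses between $1$ and $k_0$ coordinates of some encoding, its conditional mean given $(x,z)$ is zero. Otherwise it involves at most $r$ encodings. Its conditional mean is then a linear combination of terms $x^Iz^J$ covered by Lemma 2(b). Hence the three laws $\tilde\Gamma_\iota$ have the same $k$-dimensional marginals.

Under $G_j$, draw a uniform sign $\omega$. Give block $j$ the law $\tilde\Gamma_\omega$, give the other block an independent draw from $\tilde\Gamma_0$, and set all remaining effects equal to $\omega$. The two priors have the same $k$-dimensional marginals, even conditionally on $\omega$.

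Design $\eta_j$ first spends $N-s$ on the $x$-strata of block $j$ and finds the maximizer $\hat f$ in Lemma 1. It then spends $s$ on the encoding of $z_{\hat f}$ and decodes a sign $\hat z$. Under $G_j$,

$$
\mathbb E[\omega z_{\hat f}]=\beta\,\mathbb E\hat f(x)\ge\tfrac23\beta A_k(N-s).
$$

Given $(\omega,x,z)$ and the first wave, $\hat z$ has mean $a_0+a_1z_{\hat f}$, for constants $a_0$ and $a_1\ge1/2$. Since $\mathbb E\omega=0$, the posterior mean $\mu=\mathbb E[\omega\mid Y]$ satisfies

$$
\mathbb E|\mu|\ge\mathbb E[\omega\hat z]\ge\frac{\kappa}{3s_0}.
$$

With the other design, the data are independent of $\omega$, so $\mu=0$.

The sizes of the two blocks do not depend on $d$. As $d\to\infty$, the value of a design is therefore $\frac12\mathbb E|\mu|+o(1)$ under adoption and $\frac13\mathbb E\mu^2+o(1)$ under estimation. Since $\mathbb E\mu^2\ge(\mathbb E|\mu|)^2$, both bounds follow. ∎

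### A.5 Proof of Corollary 1

The two-sided bound follows from Theorem 1 with $\varepsilon=0$ and Theorem 2(i). Proposition 1 then gives (1).

For $x>1/2$, Stirling's formula gives $-N^{-1}\log T_k(N)\to x\log(2x)-x+1/2$.

For $x<1/2$, choose $\gamma>0$ with $x<(1-\gamma)/2$, and take $s=\gamma N$ in Theorem 2(ii). Then $1-T_k(N-s)$ is exponentially small in $N$. The last bound of Proposition 1 gives $A_k(N-s)\ge2^{-1/2}-o(1)$, so $\kappa$ is bounded away from zero. ∎

### A.6 Proof of Theorem 3

Apply Lemma 3 with $s=N\ge s_0$, and note that $L\ge N/100$. Set aside $J$ blocks of $b$ strata, and divide the remaining strata into $L$ groups whose sizes differ by at most one.

Draw $\omega$ uniformly from $\{\pm1\}^L$, and give group $l$ the effect $\omega_l/20$. Under $G_0$, all blocks contain independent uniform signs. Under $G_j$, for $1\le j\le J$, block $j$ instead contains an encoding of $\omega$. By Lemma 3(a), these priors have the same $k$-dimensional marginals, even conditionally on $\omega$.

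Let $\mu_l=\mathbb E[\omega_l\mid Y]$. For $q\in\{1,2\}$, let $\Phi_j^q(\eta)=L^{-1}\sum_l\mathbb E|\mu_l|^q$, computed under $G_j$ and $\eta$. As $d\to\infty$, and uniformly in $\eta$, the value under $G_j$ is $\Phi_j^1(\eta)/40+o(1)$ for adoption and $\Phi_j^2(\eta)/1200+o(1)$ for estimation.

*The oracle.* Under $G_j$, the one-shot design on block $j$ decodes $\omega$ with error probability at most $1/40$. The mean squared error for each $\omega_l$ is then at most $1/10$, so $\Phi_j^1\ge\Phi_j^2\ge9/10$.

*Any design under $G_0$.* Girsanov's theorem gives

$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\tilde\theta})=\tfrac12\,\mathbb E_\theta\int_0^N(\theta_{g_t}-\tilde\theta_{g_t})^2dt. \tag{11}
$$

Condition on the blocks, which are independent of $\omega$, and let $\tilde\theta$ set the group effects to zero. This bounds the mutual information by $I(\omega;Y)\le N/800$. Pinsker's inequality and the independence of the $\omega_l$ give

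$$
\sum_l\mathbb E\mu_l^2\le2\sum_lI(\omega_l;Y)\le2I(\omega;Y)\le N/400.
$$

Thus $\Phi_0^2(\eta)\le1/4$ and $\Phi_0^1(\eta)\le1/2$.

*Any design under $G_j$.* Let $\tau_j$ be the expected time that $\eta$ spends on block $j$ under $G_0$, so that $\sum_j\tau_j\le N$. Couple $G_0$ and $G_j$ so that they agree outside block $j$. By (11) and Pinsker's inequality, the two laws of $(\omega,Y)$ are within $\sqrt{\tau_j}$ in total variation.

Each $\Phi^q$ is the value of a decision problem whose payoff is a bounded function of the action and $\omega$. Hence, for an absolute constant $C$,

$$
\frac1J\sum_{j=1}^J\Phi_j^q(\eta)\le\frac12+C\sqrt{N/J}.
$$

Choose $J$ so that the right side is at most $3/5$. The chosen design has the same distribution under every $G_j$. Averaged over $j$, it falls short of the oracle by at least $3/10$ in $\Phi^q$, which proves the theorem. ∎

### A.7 Proof of Theorem 4

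*Part (i).* For $|\alpha|\le k$, the estimator (3) has variance at most $Cd^k$, where $C$ depends on $k$ and $N_0$. With probability at least $1-e^{-y}$, a median of $\lceil8y\rceil$ block means has error at most an absolute constant times $\sqrt{y\cdot\text{variance}/n}$ (Lugosi and Mendelson, 2019, Theorem 2).

There are at most $(d+1)^k$ monomials. Take $y=(k+1)\log(d+1)$. With probability at least $1-1/d$, all the estimates have error at most $C'\sqrt{d^k\log d/n}$. On this event, the moments of the prior (2) differ from those of $G$ by at most twice as much. Regret never exceeds $2$, so Theorem 1 bounds the full regret by

$$
4A_k(N)+C''\sqrt{d^k(\log d)^{k+1}/n}+2/d.
$$

*Part (ii).* The constructions in Sections A.4 and A.6 share three features.

1. The blocks contain $d_0$ strata in total, where $d_0$ does not depend on $d$.
2. All other effects are fixed functions of a variable $\omega$ that has the same law under every prior in the construction. In Theorem 2(i), $\omega$ is constant.
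3. Given $\omega$, the block effects have mean zero, and their moments through order $k$ are the same under all of these priors.

Reveal each study's $\omega$ to the researcher, and put $a=\sqrt{N_0/d}$. Given $\omega$, the standardized block estimates have density

$$
f(y)=\sum_\alpha a^{|\alpha|}m_\alpha\,\mathrm{He}_\alpha(y)/\alpha!
$$

relative to $\mathcal N(0,I_{d_0})$, where the $m_\alpha$ are the conditional moments. Because the means are zero, Jensen's inequality gives $f\ge e^{-a^2d_0/2}$. By orthogonality of the Hermite polynomials, the chi-squared divergence between any two of these distributions is at most

$$
4e^{a^2d_0/2}\sum_{j>k}\frac{(a^2d_0)^j}{j!}=O(d^{-(k+1)}).
$$

If $n=o(d^{k+1})$, the laws of the entire evidence are therefore within $o(1)$ of each other in total variation. So are the laws of the chosen design. Values are bounded, so the arguments of Sections A.4 and A.6 apply with an additive $o(1)$ error. ∎
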